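# Regret Analysis of Hybrid Linear Bandits with Unknown Bias and Limited Computation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic linear bandits whose fixed action set lies in the unit ball and is accessed through a linear optimization oracle. The learner holds non-adaptively collected offline data whose parameter is within Euclidean distance $V$ of the online parameter. For every offline Gram matrix and every oracle budget above a fixed polynomial, we determine the attainable regret as a function of the unknown $V$. The result is worst-case over action sets and tight up to logarithmic factors and additive terms. With $2^s\,\mathrm{poly}(d,T)$ oracle calls, $1\le s\le d$, the optimal regret curves are
$$R+\min\Big\{VT,\ d\sqrt T+\frac{d^2T}{sR}\Big\},\qquad R\ge D\sqrt T,$$
capped at $T$, where $D\le d$ is an explicit function of the offline spectrum. In particular, a valid bias bound makes the minimax regret attainable in polynomial time. Without a bias bound, the same regret remains attainable when $D\ge1$, but for long horizons the required number of oracle calls is exponential in $d/D$, up to logarithmic factors in the exponent.

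## 1 INTRODUCTION

A linear bandit learner often starts with logs from a related environment. These logs can reduce exploration, but they may cover only some directions and may come from a different reward parameter. Zhou et al. (2026) formulate this problem as *hybrid linear bandits with biased offline data*, and ask for efficient algorithms that benefit from such logs. Given a valid bias bound $V$ and the offline Gram matrix $V_0$, their algorithm has regret
$$\tilde O\Big(\min\Big\{d\sqrt T,\ \big(\sqrt{\lambda_{\max}(V_0)}\,V+\sqrt d\big)\sqrt{\tfrac{dT^2}{T+\lambda_{\min}(V_0)}}\Big\}\Big).$$

Three difficulties remain. First, uneven coverage amplifies the bias in this bound, so additional offline data can make the guarantee worse. Second, the learner must be told $V$. Third, maximizing a UCB index is NP-hard in general, even when linear optimization over the actions is easy (Dani et al., 2008). This leads to the following question:

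*For a given offline design and a given amount of computation, what regret can be guaranteed at each level of an unknown bias?*

We answer it for fixed action sets, non-adaptive offline designs and Euclidean bias, in the worst case over action sets and up to logarithmic factors and additive terms. Computation is measured in calls to a linear optimization oracle.

- **Regret characterization.** One algorithm with two parameters attains every optimal regret curve (Theorems 1 and 2). The offline design enters only through the solution $D$ of $D=\sum_i T/(T+D\lambda_i(V_0))$.
- **Minimax regret in polynomial time.** With a valid bias bound, the minimax regret is $\min\{T,d\sqrt T,D\sqrt T+VT\}$, and polynomial time suffices (Corollary 1). Uneven coverage need not amplify the bias.
- **The value of a bias bound.** When $D\ge1$, a bias bound is statistically unnecessary. It does, however, save an amount of computation exponential in $d/D$ for long horizons (Corollary 2).
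- **Analysis framework.** We construct an oracle-efficient estimator that learns $k$ uncovered directions at a $k$-dimensional cost and inflates the bias only logarithmically. We also construct a test that certifies this estimate while tolerating both bias and missing coverage.

Section 2 gives the model and Section 3 the algorithm. Section 4 states the bounds, Section 5 outlines the proofs, and Section 6 concludes. Related work and complete proofs are in the Appendix.

## 2 PROBLEM SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|z\|_G^2=z^\top Gz$, and $\mathbb B$ for the unit ball of $\mathbb R^d$. The letters $c,C$ denote absolute positive constants. We put $L=\lceil C_0\log(2dT)\rceil$, where $C_0$ is sufficiently large relative to these constants, and $\tilde O$ hides powers of $L$. "With high probability" means with probability at least $1-\mathrm{poly}(d,T,L)e^{-cL}$.

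**Online model and offline data.** The action set $\mathcal A\subseteq\mathbb B$ is compact. In round $t\le T$ the learner plays $a_t\in\mathcal A$ and observes $\langle a_t,\theta_*\rangle+\eta_t$. Beforehand, it receives pairs $(b_n,y_n)_{n\le N}$ with fixed $b_n\in\mathcal A$ and $y_n=\langle b_n,\theta^{\rm off}\rangle+\eta'_n$. All noise variables are independent, centered and 1-subgaussian. We assume $\theta_*,\theta^{\rm off}\in\mathbb B$ and write $V_0=\sum_n b_nb_n^\top$.

**Computation.** Apart from the logs, a policy knows $\mathcal A$ only through an oracle that returns some $a_y\in\arg\max_{a\in\mathcal A}\langle a,y\rangle$ for a query $y$. On every instance it must play only members of $\mathcal A$. Running time counts oracle calls and real-number operations.

**Regret.** Let $\Delta_\vartheta(a)=\langle a_\vartheta-a,\vartheta\rangle$ and $\Delta=\Delta_{\theta_*}$. For fixed $d,T,V_0$, the *regret curve* of a policy is
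$$\mathrm{Reg}(V)=\sup\ \mathbb E\sum_{t=1}^T\Delta(a_t),\qquad V\in[0,2].$$
The supremum is over all instances, including the action set and its oracle, with offline Gram matrix $V_0$ and $\|\theta_*-\theta^{\rm off}\|\le V$.

**Effective dimension.** Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $V_0$. Define $D\in(0,d]$ as the unique solution of
$$D=\sum_{i=1}^d\frac{T}{T+D\lambda_i}.\tag{1}$$
Without offline data, $D=d$. If $V_0=\lambda I$, then $D\asymp\min\{d,\sqrt{dT/\lambda}\}$.

## 3 THE CERTIFY-THEN-TRUST ALGORITHM

**Offline summary.** Let $X$ be the span of the eigenvectors of $V_0$ with $\lambda_i\le T/D$. Project the offline least-squares estimate onto $X^\perp$ and then onto $\mathbb B$, and call the result $\theta_0$. Write
$$k=\dim X,\qquad \delta=\theta_*-\theta_0,\qquad W=\operatorname{dist}(\delta,X).$$
Then $\|\delta\|\le2$. The learner does not know $W$.

**Probes.** For a current estimate $\vartheta$ and a precision $\epsilon$, define
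$$\omega(a)=\frac{\epsilon}{\epsilon+\Delta_\vartheta(a)},\qquad \mathcal K(\vartheta,\epsilon)=\{\pm\tfrac12\omega(a)(a-a_\vartheta):a\in\mathcal A\}\subseteq\mathbb B.$$
For such a set $\mathcal K$, put $|y|_{\mathcal K}=\max_{v\in\mathcal K}\langle v,y\rangle$, and let $v(y)$ be a maximizer.

A *probe* of $v=\pm\frac12\omega(a)(a-a_\vartheta)$ takes two rounds. The first plays $a$ with probability $\omega(a)$ and $a_\vartheta$ otherwise. The second plays $a_\vartheta$. The response is $\pm\frac12$ times the difference of the rewards, minus $\langle v,\theta_0\rangle$. It equals $\langle v,\delta\rangle$ plus centered 1-subgaussian noise.

The algorithm uses two subroutines, constructed in Appendix B. In both lemmas, $1/(TL^4)\le\tau\le1$.

**Lemma 1.** *For any subspace $X$, Estimate$(\mathcal K,X,\tau)$ uses $\tilde O(k^2/\tau^2)$ probes and $\mathrm{poly}(d,T)$ time. With high probability, its output satisfies $\hat\delta-\delta=\zeta+\beta$, where*
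$$|\zeta|_{\mathcal K}\le CL^2\tau,\qquad \|\beta\|\le CL^2W.$$

**Lemma 2.** *Let $s\in\{1,\dots,d\}$ and $k\le2d/s$. Certify$(\mathcal K,X,\tau,s)$ uses $\tilde O(d^2/(s\tau^2))$ probes, $2^s\mathrm{poly}(d,T)$ oracle calls and $2^{O(s)}\mathrm{poly}(d,T)$ time. It either rejects or returns a vector $\hat\delta$. With high probability:*

1. *if it returns $\hat\delta$, then $|\hat\delta-\delta|_{\mathcal K}\le CL^3\tau$, whatever the value of $W$;*
2. *if $W\le\tau/s$, it does not reject.*

---

**Algorithm 1** Certify-then-Trust

**Require:** $\theta_0$, $X$, regret budget $R\ge1$, integer $s\in[1,d]$

1. Set $R\leftarrow\min\{R,d\sqrt T\}$, then $s\leftarrow\min\{s,\lfloor d\sqrt T/R\rfloor\}$ and $\bar\epsilon\leftarrow d^2/(sR)$.
2. **Certify.** Set $\bar\vartheta\leftarrow0$. For $\epsilon=1,\frac12,\frac14,\dots$, while $\epsilon>\bar\epsilon$:
   - Put $\mathcal K=\mathcal K(\bar\vartheta,\epsilon)$ and $\tau=\epsilon/L^4$.
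   - Run Certify$(\mathcal K,X,\tau,s')$ for $s'=s,\lfloor s/2\rfloor,\dots,1$ until a call returns $\hat\delta$.
   - If every call rejects, take $\hat\delta$ from Estimate$(\mathcal K,\mathbb R^d,\tau)$.
   - Set $\bar\vartheta\leftarrow\theta_0+\hat\delta$.
3. **Trust.** Set $\vartheta\leftarrow0$. For $\epsilon=1,\frac12,\frac14,\dots$, while $\epsilon\ge R/T$, set $\vartheta\leftarrow\theta_0+\text{Estimate}(\mathcal K(\vartheta,\epsilon),X,\epsilon/L^4)$. Afterwards play $a_\vartheta$.
4. **Fall back.** As soon as the sum of $\Delta_{\bar\vartheta}(a_t)$ over the rounds of Step 3 reaches $2\bar\epsilon T$, play $a_{\bar\vartheta}$ for all remaining rounds.

---

**Why the estimator uses several scales.** A regression on $X$ attributes part of the bias in $X^\perp$ to $X$, where it can be magnified. A regression on all coordinates avoids this, but has $d$-dimensional noise. Estimate computes one design for each of logarithmically many penalties on $X^\perp$, and combines them in a telescoping sum. The sensitivity of the $j$-th design to bias is $2^j$, and its weight in the sum is about $2^{-j}$.

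**Why a rejection is affordable.** A rejection at level $s'$ shows that $W>\tau/s'$. The next, more expensive test can therefore be charged to $WT$. This is how the algorithm adapts to the bias without estimating it.

## 4 REGRET ANALYSIS

Define
$$\Psi_{R,s}(V)=R+\min\Big\{VT,\ d\sqrt T+\frac{d^2T}{sR}\Big\},\qquad \mathcal M(V)=\min\{T,\ d\sqrt T,\ D\sqrt T+VT\}.$$

**Theorem 1.** *In the model of Section 2, let $R\ge\max\{1,D\sqrt T\}$ and $s\in\{1,\dots,d\}$. Algorithm 1 makes at most $2^s\mathrm{poly}(d,T)$ oracle calls and runs in time $2^{O(s)}\mathrm{poly}(d,T,N)$. Without knowing $V$, it satisfies*
$$\mathrm{Reg}(V)\le\tilde O\big(\Psi_{R,s}(V)\big)\qquad\text{for all }V\in[0,2].$$

**Intuition of the regret.** The learner chooses the regret $R$ that it accepts when the logs are unbiased. Bias then costs $VT$ until a ceiling is reached. The ceiling can be lowered by exploring more, which raises $R$, or by computing more, which raises $s$.

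**Theorem 2.** *Let $d\ge2$, and let $V_0$ be any positive semidefinite matrix. Consider a policy that makes at most $q\in[1,\infty]$ oracle calls and is otherwise unrestricted. Put $s=\min\{d,\log(4q)\}$ and $R=\mathrm{Reg}(0)$. Then*
$$R\ge c\min\{T,D\sqrt T\},\qquad \mathrm{Reg}(V)\ge c\,\Psi_{R,s}(V)\quad\text{for all }V\in[0,2].$$

Consequently, for every policy with $q$ calls and curve $\mathrm{Reg}$, some setting of Algorithm 1 uses $q\,\mathrm{poly}(d,T)$ calls and has regret $\tilde O(1+\mathrm{Reg}(V))$ at every $V$.

**Intuition of the lower bound.** A policy with $q$ calls cannot find a random unit action hidden behind a ball of radius about $\sqrt{\log q/d}$. It must detect a bias towards that action by playing inside the ball, where the signal is weak.

**Corollary 1 (valid bias bound).** *For $d\ge2$, every policy has $\mathrm{Reg}(V)\ge c\mathcal M(V)$. Given $V$, regret $\tilde O(1+\mathcal M(V))$ is attainable in polynomial time.*

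*Proof.* The lower bound follows from Theorem 2. For the upper bound, use $s=1$ and $R=\max\{1,\min\{d\sqrt T,D\sqrt T+VT\}\}$, and note that regret is at most $2T$. ∎

**Corollary 2 (no bias bound).** *Suppose $d\ge2$ and $D\ge1$. One policy with $2^{d/D}\mathrm{poly}(d,T)$ calls has regret $\tilde O(\mathcal M(V))$ for all $V$ simultaneously. Conversely, suppose that a policy with $q$ calls has $\mathrm{Reg}(V)\le\alpha\mathcal M(V)$ for $V\in\{0,1\}$, and that $T\ge C\alpha^2d^2$. Then $\log(4q)\ge cd/(\alpha^2D)$.*

*Proof.* Use $R=D\sqrt T$ and $s=\lceil d/D\rceil$. For the converse, Theorem 2 gives $\alpha d\sqrt T\ge c\min\{T,d^2\sqrt T/(s\alpha D)\}$. The condition on $T$ rules out the first term of the minimum. ∎

**Comparison with Zhou et al. (2026) and Zhang et al. (2025).** Suppose $k\ge1$ directions are uncovered, all other eigenvalues are at least $dT$, and $V=k/\sqrt T$. Then $D\le k+1$, so Corollary 1 gives $\tilde O(k\sqrt T)$. The bounds of Zhou et al., including the spectral refinement in their revised version, are of order at least $\sqrt{dkT}$, and they become $d\sqrt T$ as the covered eigenvalues grow. The bound $\tilde O(\min\{d\sqrt T,VT+T\sqrt{d/\lambda_{\min}(V_0)}\})$ of Zhang et al. is also $\tilde O(d\sqrt T)$ here.

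**Comparison with Chandak et al. (2026).** They obtain the rate $k\sqrt T$ under partial coverage for unbiased data, using designs that need not be efficiently computable. Our worst-case characterization covers every spectrum, every bias level and the cost of computation. Their Gaussian-width bounds can be sharper on particular action sets.

**Comparison with Cheung & Lyu (2024).** They show that, without bias information, no multi-armed bandit policy can improve on UCB for aligned logs and retain its guarantee for all logs. This does not conflict with Corollary 2, whose benchmark is the worst case over action sets.

*Remark 1 (direction-dependent bias).* Suppose $\theta_*-\theta^{\rm off}$ lies in a known centered ellipsoid with semi-axes $1\ge v_1\ge\dots\ge v_d$, and put $v_{d+1}=0$. Then regret $\tilde O(1+D\sqrt T+\min_{0\le j\le d}\{j\sqrt T+v_{j+1}T\})$ is attainable in polynomial time. After capping at $T$, this is optimal in the same sense as Corollary 1. Appendices C and D prove both claims.

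*Remark 2.* The first version of Zhou et al. states a lower bound of order $T\sum_i(T+\lambda_i)^{-1/2}$. It cannot hold for large $d$: when $V=0$ and $V_0=\lambda I$ with $\lambda\ge T$, greedy play already has regret at most $2T\sqrt{d/\lambda}$. We do not use that bound.

## 5 PROOF SKETCH OF THE THEOREMS

### 5.1 PROOF SKETCH OF THEOREM 1

Step 1: Designs. We probe the maximizer of a Gaussian vector whose covariance solves a penalized log-determinant problem. The optimality condition identifies what these probes measure, including their dependence on the bias.

Step 2: Estimation. A telescoping combination of these designs has $k$-dimensional noise and Euclidean bias $\tilde O(W)$.

Step 3: Certification. By Pisier's inequality, Gaussian linear functionals associated with the designs are cheap to measure. We shape their covariance so that they are insensitive to $X$ and to small biases. If the measurements are small, any large error is visible on a list of $2^sL$ probes, which we check separately.

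Step 4: Regret. Trusting the logs costs $\tilde O(R+WT)$. The certified estimate limits that cost to $O(\bar\epsilon T)$.

### 5.2 PROOF SKETCH OF THEOREM 2

Step 1: Statistical terms. A family of sign vectors on the unit ball, with coordinate sizes given by (1), yields $D\sqrt T$ and $\min\{VT,d\sqrt T\}$.

Step 2: Computational term. Small regret under unbiased logs limits how often a policy explores. Hiding the best action from the oracle reduces the information in each exploratory round by a further factor $d/s$.

## 6 CONCLUSION

For fixed action sets and non-adaptive logs, we characterized the worst-case tradeoff between offline coverage, unknown Euclidean bias and oracle calls, up to logarithms. When $D\ge1$, the benefit of knowing a bias bound is computational.

**Future work.** We have not optimized the logarithmic factors or the polynomial running time. Our lower bound concerns oracle access, and a matching hardness result for explicitly described action sets would be stronger. Changing action sets and adaptively collected logs are outside our analysis.

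# A RELATED WORK

**Hybrid bandits.** Vijayan et al. (2026) and Chandak et al. (2026) give spectral guarantees for unbiased logs. Cheung & Lyu (2024), Zhang et al. (2025) and Zhou et al. (2026) treat bounded bias. Zhang et al. also give a pricing policy for unknown bias. Han et al. (2026) study known and estimated ellipsoidal bias bounds for contextual problems with finitely many actions.

**Untrusted information.** Lattimore (2015) characterizes the cost of favoring one arm. Cutkosky et al. (2022) show that, on the unit ball, the product of the regret against a hinted action and the worst-case regret is of order $dT$. The same product appears in our curve at $s=d$. Brukhim et al. (2025) prove computational hardness for general bandit classes.

**Techniques.** Our design problem is a penalized version of the $\ell$-position (Lewis, 1979; Figiel & Tomczak-Jaegermann, 1979), with the Gaussian smoothing of Abernethy et al. (2014). Wagenmaker et al. (2021) use Gaussian-width designs for regret minimization. The weights $\omega$ follow Abe & Long (1999) and Zhu et al. (2022).

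Estimating a norm by repeatedly measuring a random direction appears in Cutkosky et al. (2022) and Maiti et al. (2026). The dyadic residual test is Levin's work-investment strategy (see Goldreich, 2017). Hiding a point behind a ball is a standard oracle lower-bound device (Brieden et al., 2001). The main new steps are the combination of designs in Lemma 5 and the bias-tolerant certificate in Lemma 2.

# B IMPORTANT LEMMAS

Call $\vartheta$ *$\alpha$-accurate* if $|\Delta_\vartheta(a)-\Delta(a)|\le\frac12\Delta(a)+\alpha$ for all $a\in\mathcal A$. Since $\Delta\le2$, the zero vector is 1-accurate.

**Lemma 3.** *Let $\vartheta$ be $\alpha$-accurate and $\mathcal K=\mathcal K(\vartheta,\epsilon)$. Every probe has expected regret at most $2\epsilon+4\alpha$. If $\vartheta'-\theta_*=\zeta+\beta$ with $|\zeta|_{\mathcal K}\le\epsilon/32$, then $\vartheta'$ is $\big(\frac{\epsilon+\alpha}4+4\|\beta\|\big)$-accurate.*

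*Proof.* The first claim follows from $\Delta\le2\Delta_\vartheta+2\alpha$ and $\omega\Delta_\vartheta\le\epsilon$. For the second, every $a$ satisfies
$$|\langle a-a_\vartheta,\zeta\rangle|\le\frac{\epsilon+\Delta_\vartheta(a)}{16}\le\frac{\epsilon+\alpha}{16}+\frac3{32}\Delta(a).$$
Put $\psi(a)=\langle a_{\theta_*}-a,\vartheta'\rangle$ and $\eta=(\epsilon+\alpha)/8+2\|\beta\|$. Applying the display to $a$ and to $a_{\theta_*}$ gives $|\psi-\Delta|\le\frac3{32}\Delta+\eta$. Hence $\min\psi\in[-\eta,0]$. As $\Delta_{\vartheta'}=\psi-\min\psi$, the vector $\vartheta'$ is $2\eta$-accurate. ∎

Fix $\mathcal K$ for the rest of this appendix. Let $\gamma$ be the norm on $\operatorname{span}\mathcal K$ with unit ball $\operatorname{conv}\mathcal K$. The letters $g,g'$ denote independent standard Gaussian vectors, and $w(M)=\mathbb E|Mg|_{\mathcal K}$. We use three published facts. The first two are in Ledoux & Talagrand (1991), and the third is in Pisier (1989, Chapter 2).

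- **(G1)** For centered Gaussian vectors $h$, the expectation of a seminorm is monotone in the covariance. In particular, $w(MB)\le w(M)\|B\|$ and $|Mu|_{\mathcal K}\le2w(M)\|u\|$.
- **(G2)** For any seminorm $\mathsf n$ and $p\ge1$, we have $(\mathbb E\,\mathsf n(h)^p)^{1/p}\le C\sqrt p\,\mathbb E\,\mathsf n(h)$.
- **(G3, Pisier's inequality)** If $f$ takes values in $\operatorname{conv}\mathcal K$ and $B=\mathbb E[f(g)g^\top]$, then $\mathbb E\gamma(Bg)\le C\log(d+1)$.

We first treat all optimizations as exact. Appendix B.3 accounts for their approximation.

For $k\ge1$, let $E\in\mathbb R^{d\times k}$ have orthonormal columns spanning $X$, and let $P=I-EE^\top$. For $\mu\in(0,1]$ and an integer $j\ge0$, put
$$\nu=\mu/\sqrt d,\qquad\phi(y)=\mathbb E|y+\nu g'|_{\mathcal K},\qquad\Lambda_j=EE^\top+4^jP.$$
The function $\phi$ is smooth and convex, with $\nabla\phi(y)=\mathbb E\,v(y+\nu g')$. For $M\in\mathbb R^{d\times k}$, define
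$$\Phi_j(M)=\mu^{-1}\mathbb E\phi(Mg)+\tfrac12\operatorname{tr}(M^\top\Lambda_jM)-\log|\det(E^\top M)|.$$

**Lemma 4.** *The function $\Phi_j$ has a minimizer $M_j$ with $E^\top M_j$ symmetric positive definite. Put $F_j=(E^\top M_j)^{-1}$ and $A_j=\mu^{-1}\mathbb E[\nabla\phi(M_jg)g^\top]$. Then*
$$A_j=EF_j-\Lambda_jM_j,\tag{2}$$
$$\|M_j\|\le1,\qquad\|PM_j\|\le2^{-j},\qquad w(M_j)\le2k\mu,\qquad\mathbb E\gamma(A_jg)\le CL/\mu.\tag{3}$$

*Proof.* The objective tends to infinity as $\|M\|\to\infty$ or $\det(E^\top M)\to0$, so a minimizer exists. It is invariant under right multiplication by orthogonal matrices, so polar decomposition makes $E^\top M_j$ positive definite. Setting the gradient to zero gives (2). Multiplying (2) by $M_j^\top$ yields
$$M_j^\top A_j+M_j^\top\Lambda_jM_j=I_k.$$
Gaussian integration by parts gives $M_j^\top A_j=\mu^{-1}\mathbb E[M_j^\top\nabla^2\phi(M_jg)M_j]\succeq0$. Thus $M_j^\top\Lambda_jM_j\preceq I_k$, which proves the first two bounds. By convexity,
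$$w(M_j)\le\mathbb E\phi(M_jg)\le\phi(0)+\mu\operatorname{tr}(M_j^\top A_j)\le\mu+k\mu.$$
The last bound is (G3). ∎

Now take $\mu=\tau/k$ and $J=1+\lceil\log_2(1/\mu)\rceil\le L$.

**Lemma 5.** *From $M_0,\dots,M_J$ one can compute matrices $U_0,\dots,U_J\in\mathbb R^{d\times k}$ such that*
$$\sum_{i=0}^JU_iF_i=E,\qquad w(U_i)\le12\tau,\qquad\|U_i\|\le2(i+1)2^{-i}.$$

*Proof.* Put $Q_j=M_jF_j$, so that $E^\top Q_j=I_k$, and put $H_j=\sum_{i=j}^J4^{-i}F_i^2$. Then
$$\|F_iH_j^{-1/2}\|\le2^i\qquad(i\ge j).\tag{4}$$
Define $B_0=Q_1$, $B_j=Q_{j+1}-Q_j$ for $1\le j<J$, and $B_J=E-Q_J$. These matrices sum to $E$. We claim that
$$\|B_jH_j^{-1/2}\|\le2,\qquad w(B_jH_j^{-1/2})\le6\tau2^j.\tag{5}$$

For $j<J$, the width bound follows from (4), (G1) and $w(M_i)\le2\tau$. For $j=0$, the norm bound follows from (4) and $\|M_1\|\le1$. For $1\le j<J$, we have $E^\top B_j=0$, so $B_j=PM_{j+1}F_{j+1}-PM_jF_j$. By (3) and (4), each term has norm at most one after multiplication by $H_j^{-1/2}$. Finally, $B_J=-PM_JF_J$, so $B_JH_J^{-1/2}$ has norm at most one and width at most $\sqrt k\le\tau2^J$. This proves (5).

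Define
$$U_i=4^{-i}\sum_{j\le i}B_jH_j^{-1}F_i.$$
Exchanging sums gives $\sum_iU_iF_i=\sum_jB_j=E$. By (4) and (5), $\|U_i\|\le2(i+1)2^{-i}$ and $w(U_i)\le2^{-i}\sum_{j\le i}6\tau2^j\le12\tau$. ∎

## B.1 PROOF OF LEMMA 1

If $k=0$, return $\hat\delta=0$ and interpret all sums over designs as empty. Otherwise let $n=\lceil\mu^{-2}\rceil$. For each $j\le J$, draw independent pairs $(g_t,g'_t)_{t\le n}$, probe $v(M_jg_t+\nu g_t')$, and call the response $r_t$. Return
$$\hat\delta=\sum_{j=0}^JU_j\hat y_j,\qquad\text{where }\hat y_j=\frac1{n\mu}\sum_{t=1}^nr_tg_t.$$
This uses $(J+1)n=\tilde O(k^2/\tau^2)$ probes.

**Bias.** We have $\mathbb E\hat y_j=A_j^\top\delta$. Thus $\mathbb E\hat\delta=\Pi\delta$, where $\Pi=\sum_jU_jA_j^\top$. By (2) and Lemma 5, every $z\in\mathbb R^d$ satisfies
$$(I-\Pi)z=\underbrace{Pz+\sum_j4^jU_jM_j^\top Pz}_{\|\cdot\|\ \le\ (J+2)^2\|Pz\|}\ +\ \underbrace{\sum_jU_jM_j^\top EE^\top z}_{|\cdot|_{\mathcal K}\ \le\ 24(J+1)\tau\|z\|}.\tag{6}$$
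The first bound uses $4^j\|U_j\|\|PM_j\|\le2(j+1)$. The second uses (G1) and $\|M_j\|\le1$.

**Noise.** Let $\varepsilon_t$ be independent random signs. Apply symmetrization, and then the contraction principle conditionally on $(g_t,r_t)_t$ (Ledoux & Talagrand, 1991). With $p=L$, this gives
$$\Big\||U_j(\hat y_j-\mathbb E\hat y_j)|_{\mathcal K}\Big\|_{L^p}\le\frac2{n\mu}\Big\|\max_t|r_t|\cdot\Big|U_j\sum_t\varepsilon_tg_t\Big|_{\mathcal K}\Big\|_{L^p}.$$
The two factors on the right have $L^{2p}$ norms at most $C\sqrt L$ and $C\sqrt{Ln}\,w(U_j)$, by subgaussianity and (G2). Cauchy–Schwarz bounds the right side by $CL\tau$. By Markov's inequality and summation over $j$, with high probability
$$|\hat\delta-\Pi\delta|_{\mathcal K}\le CL^2\tau.\tag{7}$$
Combining (7) with (6) for $z=\delta$ proves the lemma. ∎

## B.2 PROOF OF LEMMA 2

Certify first computes $\hat\delta$ as above. It then runs the tests below, and returns $\hat\delta$ if none rejects. All assertions about random quantities hold with high probability.

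Apply Lemma 4 once more, with the whole space in place of $X$ and with $\mu=\tau\sqrt s/d$. This gives $d\times d$ matrices $M,A$ satisfying
$$M^{-1}=A^\top+M,\qquad\|M\|\le1,\qquad w(M)\le2\tau\sqrt s,\qquad\mathbb E\gamma(Ag)\le\frac{CLd}{\tau\sqrt s}.\tag{8}$$
Put $G=AA^\top+\sum_jA_jA_j^\top$, and define the positive semidefinite matrix $\Omega$ by
$$\|z\|_\Omega^2=\min_{x\in X,\ \beta\in\mathbb R^d}\big\{\|x\|^2+\tau^{-2}\|\beta\|^2+\|z-x-\beta\|_G^2\big\}.\tag{9}$$
Explicitly, $\Omega=(I+G(EE^\top+\tau^2I))^{-1}G$. From (9), $\Omega\preceq G$, and $W\le\tau$ implies $\|\delta\|_\Omega\le3$.

**Step 1: Testing $\|\delta\|_\Omega$.** Draw $h\sim N(0,\Omega)$. By (G1), (3), (8) and $k\le2d/s$,
$$\mathbb E\gamma(h)\le\mathbb E\gamma(Ag)+\sum_j\mathbb E\gamma(A_jg)\le\frac{CL^2d}{\tau\sqrt s}.$$
By (G2), $\gamma(h)\le\Gamma:=L^3d/(\tau\sqrt s)$. Thus $h/\Gamma\in\operatorname{conv}\mathcal K$.

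We use the usual greedy approximation of a point in a convex hull. Put $n=\lceil\Gamma^2\rceil$ and $z_0=0$, and for $t\le n$ set
$$v_t=v(-z_{t-1}),\qquad z_t=z_{t-1}+v_t-h/\Gamma.$$
Since $\langle v_t-h/\Gamma,z_{t-1}\rangle\le0$, we have $\|z_n\|^2\le4n$. Hence $\|h-\frac\Gamma n\sum_tv_t\|\le2$. Probe each $v_t$ once, and multiply the sum of the responses by $\Gamma/n$. The result estimates $\langle h,\delta\rangle$ with bias at most 4 and 1-subgaussian noise, and so with error at most $L/2$.

Repeat this for $L$ independent vectors $h$, and reject if any estimate exceeds $L$ in absolute value. Recall that $\langle h,\delta\rangle\sim N(0,\|\delta\|_\Omega^2)$. If $W\le\tau$, the test therefore passes. In every case, some draw has $|\langle h,\delta\rangle|\ge\|\delta\|_\Omega/2$. Passing thus implies
$$\|\delta\|_\Omega\le3L.\tag{10}$$

**Step 2: Reduction to a finite list.** Draw $g_1,\dots,g_s$, and compute $v(M\sum_i\sigma_ig_i)$ for all $\sigma\in\{\pm1\}^s$. Repeat this $L$ times, and let $\mathcal N$ be the set of answers. Write $|y|_{\mathcal N}=\max_{v\in\mathcal N}|\langle v,y\rangle|$. We claim that, for each fixed $z$,
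$$|z|_{\mathcal K}\le|z|_{\mathcal N}+160\tau\|M^{-1}z\|.\tag{11}$$

Assume $z\ne0$ and put $u=M^{-1}z/\|M^{-1}z\|$. For the signs $\sigma_i=\operatorname{sign}\langle g_i,u\rangle$, write $\sum_i\sigma_ig_i=tu+y^\perp$. Here $t=\sum_i|\langle g_i,u\rangle|$ and $y^\perp\sim N(0,s(I-uu^\top))$. Bounding the Gaussian density gives
$$\Pr(t\le s/10)\le(2/\pi)^{s/2}(s/10)^s/s!\le1/4.$$
By (G1), (8) and Markov's inequality, $\Pr(|My^\perp|_{\mathcal K}>8\tau s)\le1/4$. The corresponding answer $v$ satisfies
$$t\langle v,Mu\rangle\ge t|Mu|_{\mathcal K}-2|My^\perp|_{\mathcal K}.$$
Each repetition therefore gives (11) with probability at least $1/2$, which proves the claim.

Let $\delta=x+\beta+z$ be the minimizing decomposition in (9). It does not depend on $\mathcal N$. Under (10), each of $\|x\|$, $\|\beta\|/\tau$, $\|z\|_G$ and $\|z\|$ is at most $CL$. By (8), $\|M^{-1}z\|\le CL$. Also
$$|\Pi z|_{\mathcal K}\le24\tau\sum_j\|A_j^\top z\|\le CL^2\tau.$$
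Now use the identity
$$\delta-\hat\delta-z=(I-\Pi)(x+\beta)-\Pi z-(\hat\delta-\Pi\delta).$$
By (6) and (7), its right side has $|\cdot|_{\mathcal K}$-seminorm at most $CL^3\tau$. Together with (11), this gives
$$|\delta-\hat\delta|_{\mathcal K}\le|\delta-\hat\delta|_{\mathcal N}+CL^3\tau.\tag{12}$$

**Step 3: Estimating values on the list.** By the volumetric spanner theorem of Hazan & Karnin (2016), in time $\mathrm{poly}(d,|\mathcal N|)$ one can find $v_1,\dots,v_m\in\mathcal N$, with $m\le12d$, such that every $v\in\mathcal N$ equals $\sum_i\alpha_i(v)v_i$ for some $\|\alpha(v)\|\le1$. Put $f_i=\langle v_i,\delta\rangle$. We will either reject or obtain $\hat f$ with
$$\max_{v\in\mathcal N}|\langle\alpha(v),\hat f-f\rangle|\le L^2\tau.\tag{13}$$

*Case $s\le\sqrt d$.* Let $\hat f_i$ be the average of $\lceil s/\tau^2\rceil$ probes of $v_i$. Each error in (13) is $\tau/\sqrt s$-subgaussian. A union bound over $|\mathcal N|\le2^sL$ proves (13). The cost is $O(ds/\tau^2)\le O(d^2/(s\tau^2))$ probes.

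*Case $s>\sqrt d$.* Average $\lceil k/\tau^2\rceil$ probes of each $v_i$. Let $\hat f$ be the orthogonal projection of these averages onto $\{(\langle v_i,x\rangle)_i:x\in X\}$, with $\hat f=0$ if $k=0$. This subspace has dimension at most $k$, so
$$\|\hat f-f\|\le C\sqrt L\,\tau+\sqrt m\,W.$$
Put $\chi=L\tau$. If $W\le\tau/s$, then $\|\hat f-f\|\le\chi$.

To test the residual, do the following for each $t\in\{1,2,4,\dots\}$ with $t\le m$. Draw $\lceil Lm/t\rceil$ uniform indices. For each, estimate $f_i-\hat f_i$ from $\lceil t/\tau^2\rceil$ new probes, which gives error at most $\chi/\sqrt t$. Reject if at least a fraction $t/(2m)$ of the estimates exceed $5\chi/\sqrt t$ in absolute value.

If $\|\hat f-f\|\le\chi$, at most $t/16$ residuals exceed $4\chi/\sqrt t$ in absolute value, and a Chernoff bound shows that the test passes. If $t$ residuals exceed $6\chi/\sqrt t$ in absolute value, a Chernoff bound shows that it rejects. Thus, when all levels pass, summing the ordered squared residuals over dyadic blocks gives
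$$\|\hat f-f\|^2\le36\chi^2(1+\log_2m),$$
which implies (13). The cost is $\tilde O((k+1)d/\tau^2)\le\tilde O(d^2/(s\tau^2))$ probes.

**Step 4: Comparison.** Reject if $|\langle\alpha(v),\hat f\rangle-\langle v,\hat\delta\rangle|>L^3\tau$ for some $v\in\mathcal N$. If $W\le\tau/s$, Lemma 1 and (13) bound all these differences by $CL^2\tau$, so no test rejects. Conversely, if no test rejects, then $|\delta-\hat\delta|_{\mathcal N}\le2L^3\tau$, and (12) gives the required accuracy. Every step uses $\tilde O(d^2/(s\tau^2))$ probes. ∎

## B.3 IMPLEMENTATION

For $t\ge0$,
$$\tfrac12\omega(a)\langle a-a_\vartheta,y\rangle>t\iff\langle a-a_\vartheta,\ \epsilon y+2t\vartheta\rangle>2t\epsilon.$$
One oracle call finds such an $a$ if there is one. Bisection for $y$ and $-y$ therefore finds $\tilde v(y)\in\mathcal K$ with $\langle\tilde v(y),y\rangle\ge|y|_{\mathcal K}-\kappa\|y\|$, using $O(\log(1/\kappa))$ calls. The vector $\mathbb E\tilde v(y+\nu g')$ is then an $\eta$-subgradient of $\phi$ at $y$, with $\eta=\kappa(\|y\|+1)$. Since $\nabla\phi$ is $1/\nu$-Lipschitz, this vector is within $\sqrt{2\eta/\nu}$ of $\nabla\phi(y)$.

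From (2), (3) and $\|A_j\|\le1/\mu$, we get $I\preceq F_j\preceq(2/\mu)I$. Hence $M_j$ lies in the convex set
$$\{M:\ E^\top M\text{ symmetric},\ \tfrac\mu2I\preceq E^\top M\preceq I,\ \|PM\|_F\le\sqrt k\}.$$
Projection onto this set requires only symmetrization, eigenvalue clipping and rescaling. On it, $\Phi_j$ is 1-strongly convex. Its stochastic gradient
$$\mu^{-1}\tilde v(Mg+\nu g')g^\top+\Lambda_jM-E(E^\top M)^{-1}$$
has second moment $\mathrm{poly}(d,T)$ and bias $\sqrt\kappa\,\mathrm{poly}(d,T)$. By the standard bound for projected stochastic gradient descent and Markov's inequality, polynomially many steps find $M_j$ with any prescribed inverse-polynomial error and failure probability.

We compute $A_j$ from (2). The matrices $F_j,A_j,U_j,\Omega$ are Lipschitz functions of the minimizers, with polynomial constants, and the matrix square root is $\frac12$-Hölder. Thus the means of the $\hat y_j$, the vectors $h$, and the maximizer inequalities in Steps 1 and 2 all incur errors that can be made smaller than any prescribed inverse polynomial. The noise bound (7) does not require exact maximizers. The preceding estimates absorb these errors.

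Only Steps 2–4 of Certify handle the list $\mathcal N$. This gives the computational bounds in Lemmas 1 and 2.

# C PROOF OF THEOREM 1

We first show that, for any fixed $\theta_0\in\mathbb B$, any $R\ge1$ and any subspace $X$ with $k\le2R/\sqrt T$,
$$\mathbb E\sum_t\Delta(a_t)\le\tilde O\big(\Psi_{R,s}(W)\big).\tag{14}$$
Line 1 of the algorithm increases $\Psi_{R,s}$ by at most a constant factor. Afterwards $k\le2d/s$ and $\bar\epsilon\ge d/\sqrt T$. It suffices to prove the bound $\tilde O(R+\min\{WT,\bar\epsilon T\})$. There are $O(L^2)$ subroutine calls, so their failure events contribute $O(1)$ expected regret.

**Certification.** Since $\tau=\epsilon/L^4$, each phase returns an estimate with error at most $\epsilon/32$ in $|\cdot|_{\mathcal K}$. This also holds for Estimate$(\mathcal K,\mathbb R^d,\tau)$, whose bias term vanishes. By Lemma 3 and induction, $\bar\vartheta$ is $\epsilon$-accurate at the start of phase $\epsilon$, and $\bar\epsilon$-accurate at the end of Step 2. Each probe costs at most $6\epsilon$.

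The first call in a phase therefore costs $\tilde O(d^2/(s\epsilon))\le\tilde O(R)$. Any later call follows a rejection at some level $s'$, and costs $\tilde O(d^2/(s'\epsilon))$. By Lemma 2, that rejection implies $W>\epsilon/(L^4s')$. Since $\epsilon\ge d/\sqrt T$,
$$\frac{d^2}{s'\epsilon}\le\min\Big\{L^4W\frac{d^2}{\epsilon^2},\ \frac{d^2}\epsilon\Big\}\le\min\{L^4WT,\ d\sqrt T\}.$$
The total cost of Step 2 is $\tilde O(R+\min\{WT,d\sqrt T\})$.

**Trust.** First ignore the fallback rule, and let $B=CL^2W$ be the bias bound of Lemma 1. By Lemma 3 and induction, $\vartheta$ is $(\epsilon+8B)$-accurate at the start of phase $\epsilon$. Each probe costs at most $6\epsilon+32B$, and at most $T$ probes occur. The final greedy action costs at most $2R/T+16B$ per round. The expected regret of Step 3 is therefore at most
$$\sum_{\epsilon\ge R/T}\tilde O(k^2/\epsilon)+O(R+BT)=\tilde O(R+WT),\tag{15}$$
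where we used $k^2T/R\le4R$.

**Fallback.** Let $Y$ be the sum of $\Delta(a_t)$ over Step 3, up to the fallback or the horizon. Then $\mathbb EY$ is bounded by (15). Since $\Delta\le2\Delta_{\bar\vartheta}+2\bar\epsilon$, the stopping rule also gives $Y\le6\bar\epsilon T+2$.

If the fallback occurs, accuracy gives $2\bar\epsilon T\le\frac32Y+\bar\epsilon T$. The remaining regret is then at most $2\bar\epsilon T\le3Y$. Steps 3 and 4 together cost at most $4Y$, which proves (14).

**Offline error.** Take $X$ and $\theta_0$ as in Section 3. Every eigenvalue $\lambda_i\le T/D$ contributes at least $1/2$ to (1), so $k\le2D\le2R/\sqrt T$. Projection onto $\mathbb B$ is nonexpansive, so
$$\mathbb E\|\theta_0-P\theta^{\rm off}\|^2\le\sum_{\lambda_i>T/D}\frac1{\lambda_i}\le\sum_i\frac{2D}{T+D\lambda_i}=\frac{2D^2}T.$$
Hence $T\,\mathbb EW\le VT+\sqrt2R$. Apply (14) conditionally on the logs, and use the concavity of $\Psi_{R,s}$. This proves Theorem 1. ∎

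For Remark 1, add the first $j$ axes of the ellipsoid to $X$, and take $s=1$ and $R=\max\{1,(D+j)\sqrt T\}$. Then $T\,\mathbb EW\le v_{j+1}T+\sqrt2R$, and (14) gives the upper bound.

# D PROOF OF THEOREM 2

All noise in this appendix is standard Gaussian. For every $r>0$, the matrix $V_0$ is a finite sum of matrices $bb^\top$ with $b\in r\mathbb B$. Each action set below therefore admits logs with Gram matrix $V_0$. We may assume $V\le1$, since $\mathrm{Reg}$ is nondecreasing and $\Psi_{R,s}(2)\le2\Psi_{R,s}(1)$.

## D.1 STATISTICAL TERMS

We adapt the stopping-time argument of Lattimore & Szepesvári (2020, Theorem 24.2). Take $\mathcal A=\mathbb B$, an orthonormal basis $(e_i)$, weights $p_i\ge0$ with $\sum_ip_i^2=1$, and parameters
$$\theta_\xi=\rho\sum_i\xi_ip_ie_i,\qquad\xi\in\{\pm1\}^d.$$
Suppose that flipping $\xi_i$ changes the law of the logs by KL divergence at most $2\rho^2p_i^2\kappa_i$, and that
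$$\rho^2p_i^2(\kappa_i+1+Tp_i^2)\le1/4\quad\text{for all }i.\tag{16}$$
We claim that the regret, averaged over $\xi$, is at least $\rho T/8$.

For $a\in\mathbb B$, we have $\Delta(a)\ge\frac\rho2\sum_i(a_i-\xi_ip_i)^2$. Let $t_i$ be the first time at which $\sum_{t\le t_i}a_{t,i}^2\ge Tp_i^2$, or $T$ if there is none. Put $Z_i^\pm=\sum_{t\le t_i}(a_{t,i}\mp p_i)^2$. Then $Z_i^++Z_i^-\ge2Tp_i^2$.

Fix all signs except $\xi_i$. The two laws of the history up to $t_i$ have KL divergence at most $2\rho^2p_i^2(\kappa_i+Tp_i^2+1)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. One of $Z_i^\pm$ is always at least $Tp_i^2$, so
$$\mathbb E_+Z_i^++\mathbb E_-Z_i^-\ge Tp_i^2/2.$$
Averaging over the signs and summing over $i$ proves the claim.

*Unbiased logs.* Use the eigenbasis of $V_0$, with $\theta^{\rm off}=\theta_*$, $\kappa_i=\lambda_i$, and
$$p_i^2=\frac T{D(T+D\lambda_i)},\qquad\rho=\tfrac14\min\{1,D/\sqrt T\}.$$
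By (1), $\sum_ip_i^2=1$. Since $p_i^2\le1/D$ and $p_i^2\lambda_i\le T/D^2$, each of the three terms in (16) is at most $1/16$. Thus
$$R\ge\tfrac1{32}\min\{T,D\sqrt T\}.$$

*Biased logs.* Take $\theta^{\rm off}=0$, $\kappa_i=0$, $p_i^2=1/d$ and $\rho=\frac14\min\{V,d/\sqrt T\}$. This gives
$$\mathrm{Reg}(V)\ge\tfrac1{32}\min\{VT,d\sqrt T\}.\tag{17}$$

For Remark 1, use the same construction on the first $j$ axes of the ellipsoid. It gives $\frac1{32}\min\{v_jT,j\sqrt T\}$ for each $j$. Let $j_*$ be the largest index with $j_*\sqrt T\le v_{j_*}T$, or zero if there is none. The bounds at $j_*$ and $j_*+1$, when these indices lie in $[1,d]$, give $c(j_*\sqrt T+v_{j_*+1}T)$.

## D.2 COMPUTATIONAL TERM

Put $m=d-1$, and define
$$r^2=\min\Big\{\frac14,\frac{2\log(4q)}m\Big\},\qquad\epsilon=\min\Big\{\frac V5,\frac m{128r^2R}\Big\}.$$
Let $\mathcal A_0=\{e_1\}\cup r\mathbb B$ and $\theta^{\rm off}=\epsilon e_1$, with logged actions in $r\mathbb B$. Draw $u$ uniformly from $\{0\}\times\{\pm m^{-1/2}\}^m$, and set $\theta_u=\epsilon e_1+4\epsilon u$. Then $\theta_u\in\mathbb B$ and $\|\theta_u-\theta^{\rm off}\|\le V$.

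Let $\mathbb P_0$ and $\mathbb P_u$ be the laws of the entire interaction on $\mathcal A_0$, with online parameters $\theta^{\rm off}$ and $\theta_u$. Let $n$ count the rounds with $a_t\in r\mathbb B$. Under $\mathbb P_0$ each such round costs at least $\epsilon/2$, so $\mathbb E_0n\le2R/\epsilon$. The logs have the same law in both cases. By the chain rule,
$$\mathbb E_u\,\mathrm{KL}(\mathbb P_0\|\mathbb P_u)\le\frac{8\epsilon^2r^2}m\,\mathbb E_0n\le\frac18,\qquad\text{so}\qquad\mathbb E_u\,\mathrm{TV}(\mathbb P_0,\mathbb P_u)\le\frac14,\tag{18}$$
where $\mathbb E_u$ averages over $u$.

**Case 1: $r<1/2$.** Let $\mathcal E_u$ be the event that every query $y$ satisfies $\langle u,y\rangle\le r\|y\|$. Under $\mathbb P_0$ the queries are independent of $u$. Hoeffding's inequality gives $\mathbb E_u\mathbb P_0(\mathcal E_u^c)\le qe^{-mr^2/2}=1/4$. By (18), some $u$ has $\mathbb P_u(\mathcal E_u)\ge1/2$.

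For this $u$, enlarge the action set to $\mathcal A_0\cup\{u\}$. Choose its oracle to agree with the oracle of $\mathcal A_0$ whenever $\langle u,y\rangle\le r\|y\|$. Couple the runs on the two sets under $\theta_u$. On $\mathcal E_u$ they coincide, so the policy plays only in $\mathcal A_0$. Each round then has regret at least $4\epsilon-\sqrt{17}\epsilon/2\ge\epsilon$. Hence $\mathrm{Reg}(V)\ge\epsilon T/2$.

**Case 2: $r=1/2$.** If $\epsilon T\le16R$, then $\mathrm{Reg}(V)\ge R\ge\epsilon T/16$. Otherwise, Markov's inequality gives $\mathbb P_0(n\ge T/2)\le1/4$. By (18), some $u$ has $\mathbb P_u(n<T/2)\ge1/2$. Under $\theta_u$, the gap of $e_1$ in $\mathcal A_0$ is $(\sqrt{17}/2-1)\epsilon\ge\epsilon$. Hence $\mathrm{Reg}(V)\ge\epsilon T/4$.

Since $m/r^2\ge cd^2/s$, both cases give
$$\mathrm{Reg}(V)\ge c\min\Big\{VT,\frac{d^2T}{sR}\Big\}.$$
Combining this with (17) and $\mathrm{Reg}(V)\ge R$ proves $\mathrm{Reg}(V)\ge c\,\Psi_{R,s}(V)$. ∎
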